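# Limits of Beam Search with Unbiased Gaussian Process Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning planner needs to know how much accuracy a given budget can buy. Nguyen et al. (2025) bound this accuracy for $N$ independent samples with Gaussian reward scores. We determine how much more can be obtained from the beam search in their pool of methods. We assume that solutions have a fixed number of steps, and that each partial solution is ranked by its true success probability plus independent Gaussian noise of variance $\sigma^2$. Suppose that one sample is correct with probability $p$ and that half of the beam is kept at each step. Then the final beam contains a correct answer with probability between $1-(1-p/(2+3.6\sigma))^N$ and $1-(1-\max\{1,2.08/\sigma\}p)_+^N$, for every generator, every depth and every even $N$. For large beams we find the exact constants. As $N\to\infty$ with $Np\to\xi$, the best and worst probabilities tend to $1-e^{-\lambda_\pm\xi}$, where $\lambda_+=\max\{1,\sqrt{8/\pi}/\sigma\}$ and $\lambda_-=2-1/\Phi(1/\sigma)$. We prove corresponding results for every branching factor, and show that the ceiling can be broken by averaging scores before pruning.

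## 1 Introduction

Large Language Models (LLMs) solve more problems when they are given more computation at test time. The simplest way to spend this computation is to sample many complete solutions and aggregate their answers. Beam search instead uses a Process Reward Model (PRM) to discard weak partial solutions and duplicate strong ones (Snell et al., 2025). Choosing between these methods, and choosing their budgets, requires an understanding of what each can achieve.

Nguyen et al. (2025) learn this choice with a planner called EPIC. They bound the accuracy of majority voting, score sums and score maxima, modeling the scores as Gaussian. The bounds then regularize methods that differ only in the number of candidates $N$. Their analysis assumes independent candidates, but their universe of methods also contains beam search, whose candidates share ancestors.

Beam search could conceivably do far better than independent sampling. Each pruning round can multiply the share of promising solutions by a constant, so the gain might grow exponentially with depth. It could also do far worse, because each noisy round can discard the only good solution. We therefore ask: *with Gaussian reward noise, how much can arbitrarily many rounds of pruning gain or lose?*

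**Contributions.** We answer this question for fixed-length solutions and a PRM whose score is the true success probability plus independent $\mathcal N(0,\sigma^2)$ noise. The generator is otherwise arbitrary, and $p$ denotes its single-sample accuracy.

- **A ceiling.** For a fixed branching factor, beam search has accuracy $O(\max\{1,1/\sigma\}Np)$ under every aggregation method and at every depth (Theorem 3.1).
- **A floor.** The probability that the final beam contains no correct answer decays exponentially in $Np$, again uniformly in the depth (Theorem 3.2).
- **Exact constants.** When $N\to\infty$ and $Np$ converges, we determine the best and worst probabilities of retaining a correct answer, with matching examples (Theorem 3.3). On hard questions, beam search reduces the budget needed to produce a correct candidate by a factor of at most $\max\{1,\sqrt{8/\pi}/\sigma\}$. This factor is sharp for binary branching (Corollary 4.1).
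- **A separation.** On some questions, a two-candidate search that averages scores before pruning succeeds, while beam search needs an arbitrarily large budget (Proposition 4.2). The ceiling thus comes from the pruning rule, and not from a lack of information in the scores.

Section 2 reviews earlier work. Section 3 states the accuracy bounds, and Section 4 draws their consequences for planning. All proofs are in the appendices.

## 2 Related Work

Our results connect the theory of reward-guided search with classical results on selection in finite populations.

**Reward-guided search.** The closest model is that of Dalal et al. (2026), who study beam search with independent Gaussian score noise. Their analysis concerns one selection step with one good candidate. Joo and Klabjan (2026) show how the overvaluation of non-viable prefixes accumulates over steps. He et al. (2026) give sample-complexity guarantees for a filtered beam search in terms of the horizon and a coverage coefficient. Rohatgi et al. (2025) and Golowich et al. (2026) treat the PRM as an approximate value function, as we do. The latter prove horizon-dependent guarantees and lower bounds for particle filters, where the goal is to sample from a tilted distribution.

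**Limits of selection.** When the quality of a lineage never changes, beam search is truncation selection on a noisy phenotype. Haldane (1927) computed the survival probability of a rare favorable type with a branching process. Moran (1960) bracketed fixation probabilities using exponential test functions. Robertson (1960) used a diffusion approximation to show that random drift limits the total response to artificial selection, and that keeping half of the population is best. Our examples use Haldane's calculation, our test functions are in the spirit of Moran's, and the constant $\sqrt{8/\pi}$ is the classical weak-selection constant for keeping one half.

Those calculations concern types of fixed quality. A partial solution can change in quality at every step, in a way that depends on its whole history. Our contribution is a pair of bounds that hold for all such evolutions at every finite $N$, together with the extremal evolutions for large $N$.

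## 3 Probabilistic Analysis of Beam Search Accuracy

A question $q$ and a generator determine a distribution over solutions of $T\ge1$ steps. Each complete solution has an answer in $\{y_1,\dots,y_K\}$, and only $y_1$ is correct. For a partial solution $x$, define
$$
V(x)=\Pr(\text{the generator's completion of } x \text{ has answer } y_1).
$$
The value $p$ of the empty solution is the *base accuracy*. We place no restriction on $T$ or on the distribution of the steps.

Whenever the PRM scores $x$, it returns
$$
V(x)+\sigma Z, \tag{1}
$$
where $\sigma>0$ and $Z$ is a fresh standard normal variable. The soft labels of Math-Shepherd (Wang et al., 2024), for instance, are estimates of such a success probability. On complete solutions, (1) is the Gaussian model of Nguyen et al. with $\mu_1=1$, $\mu_k=0$ for $k\ge2$, and a common variance.

Beam search has a branching factor $m\ge2$ and a budget $N$ that is a multiple of $m$. It starts with $N$ independently sampled first steps. At each step $t<T$, it scores the $N$ current candidates, keeps the $N/m$ with the highest scores, and samples $m$ independent next steps for each. It generates $NT$ steps in total, as does Best-of-$N$.

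An aggregation method $\mathrm{Agg}$ is any rule that returns the answer of one of the final candidates. This includes Majority_Vote, PRM_Vote and PRM_Max. We write
$$
P_N(q)=\Pr(\text{some final candidate has answer } y_1).
$$
For independent sampling, the corresponding probability is $1-(1-p)^N$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $a_+=\max\{a,0\}$, and set
$$
z=\Phi^{-1}\!\Big(1-\frac1m\Big),\qquad b=\frac{m^2\varphi(z)}{m-1},\qquad \kappa=\frac{b+\sqrt{b^2+4}}2 .
$$
For $m=2$, we have $b=\sqrt{8/\pi}<1.6$ and $\kappa<2.08$.

### 3.1 Accuracy Ceiling

We begin with the most that pruning can gain.

**Theorem 3.1 (Ceiling).** *Assume the score model (1), and let $\beta=\max\{1,\kappa/\sigma\}$. For every question, depth, budget and aggregation method,*
$$
\Pr(\mathrm{Agg}\text{ picks }y_1)\le P_N(q)\le 1-(1-\beta p)_+^N\le\beta Np. \tag{2}
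$$

Beam search is therefore no better than Best-of-$N$ with a perfect checker and base accuracy $\min\{1,\beta p\}$. To see informally why depth does not appear, consider a beam with nearby values $v_1,\dots,v_N$ of mean $\bar v$. One round raises the total value by an expected amount of order $\sum_i(v_i-\bar v)^2/\sigma$. It also adds a variance of order $\sum_i(v_i-\bar v)^2$. The generator controls the spread of the values, but it cannot increase the ratio of these two effects.

### 3.2 Accuracy Floor

The same comparison limits what noisy pruning can lose.

**Theorem 3.2 (Floor).** *Assume the score model (1), and let $\alpha=1/\big(m+(m-1)(b+2)\sigma\big)$. For every question, depth and budget,*
$$
P_N(q)\ge1-(1-\alpha p)^N. \tag{3a}
$$
*If $p>1/2$ and $p'=\min\{p,1/(2-\alpha)\}$, then*
$$
\Pr(\text{Majority\_Vote picks }y_1)\ge1-e^{-N\left(\sqrt{p'}-\sqrt{1-p'}\right)^2}. \tag{3b}
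$$

For fixed $p>0$, the bound (3a) tends to $1$ as $N\to\infty$, however quickly the depth grows. When $1/2<p\le1/(2-\alpha)$, the bound (3b) is exactly the two-answer bound in Theorem 3.1 of Nguyen et al., now valid for dependent candidates.

### 3.3 Exact Constants for Large Beams

In a large beam of worthless candidates, one candidate of value $v$ survives a round with probability close to
$$
s(v)=\Phi(v/\sigma-z).
$$
For $v\in(0,1]$, let $u(v)$ be the unique solution in $(0,1)$ of
$$
u=s(v)\big(1-(1-u)^m\big).
$$
This is the survival probability of a branching process in which an individual has $m$ children with probability $s(v)$, and none otherwise. Define
$$
\lambda_-=\inf_{0<v\le1}\frac{u(v)}v,\qquad \Lambda=\sup_{0<v\le1}\frac{u(v)}v,\qquad \lambda_+=\max\{1,\Lambda\}.
$$

**Theorem 3.3 (Sharp limits).** *Assume the score model (1), fix $m$ and $\sigma$, and let $N\to\infty$ with $Np\to\xi\in(0,\infty)$. Over all questions of any depth with base accuracy $p$,*
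$$
\sup_qP_N(q)\to1-e^{-\lambda_+\xi}, \tag{4a}
$$
$$
\inf_qP_N(q)\to1-e^{-\lambda_-\xi}. \tag{4b}
$$
*If $\Lambda\ge1$, then (4a) also holds for $\Pr(\mathrm{Agg}\text{ picks }y_1)$, for every aggregation method. Moreover, $\Lambda\le\frac m{m-1}\sqrt{2/\pi}/\sigma$, and for $m=2$,*
$$
\Lambda=\frac{\sqrt{8/\pi}}{\sigma},\qquad \lambda_-=2-\frac1{\Phi(1/\sigma)}. \tag{5}
$$

The extremal questions are simple. Their first step is promising with a small probability and worthless otherwise, and many subsequent steps leave the value unchanged. The one exception is (4a) with $\Lambda<1$, where one-step solutions are best. No more elaborate reasoning process improves on these examples in the limit.

## 4 Consequences for Reasoning Planning

We now translate the bounds into budgets, under the assumptions of Section 3.

### 4.1 Accuracy-Cost Trade-off

Fix $m$, $\sigma$ and $\delta\in(0,1)$. Let $N^\star(p)$ be the smallest budget at which $P_N(q)\ge1-\delta$ for at least one question of base accuracy $p$. No planner can reach accuracy $1-\delta$ with a smaller beam, even if it knows the question's entire distribution.

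**Corollary 4.1 (Minimal budget).** *For every $p\in(0,1]$, we have $N^\star(p)\ge(1-\delta)/(\beta p)$. As $p\to0$,*
$$
N^\star(p)=(1+o(1))\,\frac{\log(1/\delta)}{\lambda_+\,p}.
$$

Independent sampling needs $(1+o(1))\log(1/\delta)/p$ candidates to include a correct one with probability $1-\delta$. The largest asymptotic saving is therefore the factor $\lambda_+$, which is maximized by $m=2$. Table 1 evaluates the limits.

*Table 1: The formulas of Theorem 3.3 for $m=2$ and $Np\to0.2$. Independent sampling gives $0.18$.*

| $\sigma$ | $\lambda_-$ | $\lambda_+$ | Worst $P_N$ | Best $P_N$ |
|---|---|---|---|---|
| 0.1 | 1.00 | 15.96 | 0.18 | 0.96 |
| 0.5 | 0.98 | 3.19 | 0.18 | 0.47 |
| 1 | 0.81 | 1.60 | 0.15 | 0.27 |
| 2 | 0.55 | 1.00 | 0.10 | 0.18 |

### 4.2 Delayed Pruning

Consider a method outside the universe of Nguyen et al. It extends two copies of the current prefix independently for $h$ steps, keeps the copy with the higher average of its $h$ new scores, and repeats. It returns the answer of the last copy kept and generates $2T$ steps.

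**Proposition 4.2 (Separation).** *For all $p,\varepsilon\in(0,1)$ and $\sigma>0$, there are a question with base accuracy $p$ and a delay $h$ for which delayed pruning has accuracy at least $1-\varepsilon$.*

On the same question, beam search must generate at least $T/(2\beta p)$ steps to reach accuracy $1/2$, and so must Best-of-$N$. The ratio of the costs is unbounded as $p\to0$.

### 4.3 Discussions

**Discussion 1 (Regularization targets).** The bounds used by EPIC are functions of $N$ and the parameters $(p_k,\mu_k,\sigma_k)$. The questions of Proposition A.5 can all be given the same base answer distribution and final score distributions. For $m=2$, $\sigma=0.1$ and $Np\to0.2$, their limiting accuracies nevertheless range from about $0.18$ to about $0.96$, under every aggregation method.

Estimating $p_k$ from the beam's own outputs does not restore the independent-sample bounds. In these examples the final candidates are, with high probability, all correct or all wrong, so voting adds nothing. This does not contradict the theorems of Nguyen et al., which assume independence.

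**Discussion 2 (Scope).** We do not treat biased or correlated scores, unequal variances, ranking by cumulative scores, or Monte Carlo Tree Search. Our examples use long solutions, and we have not optimized their depth. The experiments of Nguyen et al. run beam search with $N\in\{2,4\}$, where Theorems 3.1 and 3.2 are the relevant statements.

**Discussion 3 (Finite beams).** For $m=2$, the smallest constant that can replace $\kappa$ in Theorem 3.1 lies between $\sqrt{8/\pi}\approx1.596$ and $2.08$. We do not know whether the lower value is valid for every $N$.

## 5 Conclusion

We bounded beam search under unbiased, independent Gaussian process rewards, uniformly over generators and depths. The base accuracy and the noise level confine the probability of retaining a correct answer to an explicit interval, whose endpoints we determined for large beams. Within this model, a planner that tunes the budget and aggregation rule of beam search cannot pass the upper endpoint, although a different pruning schedule can.

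## Appendix A: Proofs of Section 3

Write $W=N/m$, and let $Z$ be a standard normal vector in $\mathbb R^N$. For values $v\in[0,1]^N$, put $Y=v/\sigma+Z$, and let $S$ index the $W$ largest coordinates of $Y$. Thus $S$ is the set kept in one round. For $\lambda>0$ with $\lambda v_i<1$ for all $i$, define
$$
R_\lambda(v)=\frac{\mathbb E\prod_{i\in S}(1-\lambda v_i)^m}{\prod_{i=1}^N(1-\lambda v_i)}.
$$

Let $V_t$ be the vector of candidate values at step $t$, and let $\mathcal F_t$ be the history just before these candidates are scored. We track
$$
M_t=\prod_{i=1}^N(1-\lambda V_{t,i})_+ .
$$
Given the kept candidates, their children are independent, and the expected value of a child equals the value of its parent. Jensen's inequality gives
$$
\mathbb EM_1\ge(1-\lambda p)_+^N,\qquad \mathbb E[M_{t+1}\mid\mathcal F_t]\ge R_\lambda(V_t)M_t\quad\text{on }\{M_t>0\}. \tag{6}
$$
Both relations are equalities when $\lambda<1$, since each factor is then affine.

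Let $C$ be the number of correct final candidates. Then $M_T=(1-\lambda)^C$ for $\lambda<1$, and $M_T=\mathbf 1\{C=0\}$ for $\lambda\ge1$. By (6), the generator has been eliminated, and it remains to compare $R_\lambda$ with $1$.

### A.1 Analysis of One Pruning Round

We use two published facts.

**(F1)** (Karlin and Rinott, 1980.) Suppose that a density $f$ on $\mathbb R^N$ satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then any two square-integrable, coordinatewise nondecreasing functions have nonnegative covariance under $f$.

**(F2)** (Sampford, 1953.) The function $\nu=\varphi/(1-\Phi)$ satisfies $0<\nu'<1$ and $\nu''>0$ on $\mathbb R$.

By (F2), the mean excess $\gamma(t)=\mathbb E[Z_1-t\mid Z_1>t]=\nu(t)-t$ is decreasing and convex. Direct differentiation gives $\nu''=\nu\,[\gamma(2\gamma+t)-1]$. Since $\gamma(t)\le\gamma(0)<1$ for $t\ge0$, it follows that
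$$
\gamma(t)>\frac1{t+2}\qquad(t\ge0). \tag{7}
$$

Call $(A,i,j)$ a *swap* if $|A|=W$, $i\in A$ and $j\notin A$. For a swap, write $A'=(A\setminus\{i\})\cup\{j\}$.

**Proposition A.1 (Swap bounds).** *Suppose that $x=v/\sigma\in[0,r]^N$. Every swap with $x_i\ge x_j$ satisfies*
$$
\frac{x_i-x_j}{r+b+2}\le\log\frac{\Pr(S=A)}{\Pr(S=A')}\le(r+b)(x_i-x_j).
$$

*Proof.* Let $D=\{y:\min_{k\in A}y_k>\max_{k\notin A}y_k\}$. For a mean vector $a$, put $Q(a)=\Pr(a+Z\in D)$, and let $\mathbb E_a$ denote expectation for $Y=a+Z$ conditioned on $D$. Differentiation under the integral yields
$$
\partial_k\log Q(a)=\mathbb E_aY_k-a_k,\qquad \partial_l\,\mathbb E_aY_k=\operatorname{Cov}_a(Y_k,Y_l).
$$

Let $x'$ be $x$ with coordinates $i$ and $j$ exchanged, so that $\Pr(S=A')=Q(x')$. Along the segment $a(t)=x'+t(x-x')$, the difference $a_i(t)-a_j(t)$ integrates to zero. Hence
$$
\log\frac{Q(x)}{Q(x')}=(x_i-x_j)\int_0^1\mathbb E_{a(t)}[Y_i-Y_j]\,dt. \tag{8}
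$$
It suffices to bound the integrand for every $a\in[0,r]^N$.

The set $D$ is closed under $\vee$ and $\wedge$, so (F1) applies to the conditional density. Each $\mathbb E_aY_k$ is therefore nondecreasing in every coordinate of $a$.

Let $S_0$ index the $W$ largest coordinates of $Z$, and put $\iota_N=m\,\mathbb E[Z_1\mathbf 1\{1\in S_0\}]$. The event $\{1\in S_0\}$ has probability $1/m$, so
$$
\iota_N\le m\,\mathbb E[Z_1\mathbf 1\{Z_1>z\}]=m\varphi(z).
$$
When $a=(c,\dots,c)$, exchangeability gives $\mathbb E_aY_i=c+\iota_N$ and $\mathbb E_aY_j=c-\iota_N/(m-1)$. Comparing a general $a$ with the cases $c=r$ and $c=0$, we obtain
$$
\mathbb E_aY_i\le r+m\varphi(z),\qquad \mathbb E_aY_j\ge-\frac{m\varphi(z)}{m-1}.
$$
Thus the integrand in (8) is at most $r+b$.

For the lower bound, let $\theta=\max_{k\notin A}Y_k$. Given the other coordinates, $Y_i$ is $\mathcal N(a_i,1)$ conditioned to exceed $\theta$. We also have $Y_j\le\theta$, $a_i\ge0$ and $\mathbb E_a\theta\le\mathbb E_aY_i\le r+b$. Jensen's inequality and (7) give
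$$
\mathbb E_a[Y_i-Y_j]\ge\mathbb E_a\gamma(\theta-a_i)\ge\gamma(r+b)>\frac1{r+b+2}.\qquad\square
$$

The next proposition turns bounds on swaps into bounds on products. Its proof splits a round into $W$ contests, each among $m$ candidates.

**Proposition A.2 (Block comparison).** *Let $w_1,\dots,w_N>0$, and let $S$ be a random $W$-subset that takes every value with positive probability.*

*(a) If $\Pr(S=A)/\Pr(S=A')\le w_j/w_i$ for every swap with $w_i\le w_j$, then $\mathbb E\prod_{i\in S}w_i^m\ge\prod_iw_i$.*

*(b) If $\Pr(S=A)/\Pr(S=A')\ge(w_j/w_i)^{m-1}$ for every such swap, then $\mathbb E\prod_{i\in S}w_i^m\le\prod_iw_i$.*

*Proof.* Given $S$, choose uniformly a partition of $\{1,\dots,N\}$ into blocks of size $m$, each containing exactly one element of $S$. Call that element the winner of its block. The number of such partitions does not depend on $S$. Conditionally on the partition, $S$ therefore has its original law restricted to the sets that meet each block once.

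Fix the partition, order its blocks, and reveal their winners in turn. For the current block $B$, let $\pi_i$ be the conditional probability that $i\in B$ wins. Replacing $i$ by $j$ is a bijection between the remaining possibilities in which $i$ wins and those in which $j$ wins. Hence $\pi_i/\pi_j$ obeys the bound assumed for swaps.

In case (a), the numbers $\pi_iw_i$ and $w_i^m$ are similarly ordered on $B$. Chebyshev's sum inequality, with weights proportional to $w_i^{-1}$, gives the first inequality in
$$
\sum_{i\in B}\pi_iw_i^m\ge\frac{\sum_{i\in B}w_i^{m-1}}{\sum_{i\in B}w_i^{-1}}\ge\prod_{i\in B}w_i .
$$
The second follows by summing, over $i\in B$, the AM–GM inequalities $\prod_{k\in B\setminus\{i\}}w_k\le\frac1{m-1}\sum_{k\in B\setminus\{i\}}w_k^{m-1}$.

In case (b), the numbers $\pi_iw_i^{m-1}$ and $w_i^m$ are oppositely ordered. Weights proportional to $w_i^{-(m-1)}$, and AM–GM applied to the reciprocals, give
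$$
\sum_{i\in B}\pi_iw_i^m\le\frac{\sum_{i\in B}w_i}{\sum_{i\in B}w_i^{-(m-1)}}\le\prod_{i\in B}w_i .
$$
In both cases, we take conditional expectations from the last block to the first, and then average over the partition. $\square$

**Proposition A.3 (One-round bounds).** *Let $v\in[0,1]^N$. If $\beta v_i<1$ for all $i$, then $R_\beta(v)\ge1$. For every $0<\lambda\le\alpha$, without that condition, $R_\lambda(v)\le1$.*

*Proof.* Consider a swap with $v_i\ge v_j$.

For the first claim, set $w_k=1-\beta v_k$. We can apply Proposition A.1 with $r=1/\kappa$, because $\beta\sigma\ge\kappa$. Since $b+1/\kappa=\kappa$,
$$
\log\frac{\Pr(S=A)}{\Pr(S=A')}\le\frac\kappa\sigma(v_i-v_j)\le\beta(v_i-v_j)\le\log\frac{w_j}{w_i}.
$$
Proposition A.2(a) gives the claim.

For the second claim, set $w_k=1-\lambda v_k$ and $r=1/\sigma$. The condition $\lambda\le\alpha$ gives the middle inequality in
$$
\log\frac{\Pr(S=A)}{\Pr(S=A')}\ge\frac{v_i-v_j}{1+(b+2)\sigma}\ge\frac{(m-1)\lambda}{1-\lambda}(v_i-v_j)\ge(m-1)\log\frac{w_j}{w_i}.
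$$
Now apply Proposition A.2(b). $\square$

### A.2 Ceiling and Floor

*Proof of Theorem 3.1.* Take $\lambda=\beta\ge1$. By (6) and Proposition A.3, $M_t$ is a submartingale, the required inequality being trivial when $M_t=0$. Therefore
$$
\Pr(C=0)=\mathbb EM_T\ge\mathbb EM_1\ge(1-\beta p)_+^N\ge1-\beta Np .
$$
No aggregation method returns $y_1$ when $C=0$. $\square$

*Proof of Theorem 3.2.* For $0<\lambda\le\alpha$, the equalities in (6) and Proposition A.3 make $M_t$ a supermartingale. Thus
$$
\mathbb E(1-\lambda)^C\le(1-\lambda p)^N .
$$
The choice $\lambda=\alpha$ proves (3a).

For (3b), take $\lambda=2-1/p'\in(0,\alpha]$. By Markov's inequality and $p\ge p'$,
$$
\Pr(C\le N/2)\le\Big(\frac{1-\lambda p'}{\sqrt{1-\lambda}}\Big)^N=\Big(2\sqrt{p'(1-p')}\Big)^N\le e^{-N(\sqrt{p'}-\sqrt{1-p'})^2}.
$$
Majority voting returns $y_1$ whenever $C>N/2$. $\square$

### A.3 Analysis of Large Beams

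The function
$$
\psi(u)=\Big(\sum_{k=0}^{m-1}(1-u)^k\Big)^{-1}
$$
increases strictly from $1/m$ to $1$ on $[0,1]$, and it equals $u/(1-(1-u)^m)$ for $u>0$. Hence $u(v)=\psi^{-1}(s(v))$. Since $\psi'(0)=(m-1)/(2m)$ and $s'(0)=\varphi(z)/\sigma$,
$$
\lambda_0:=\lim_{v\downarrow0}\frac{u(v)}v=\frac{2m\varphi(z)}{(m-1)\sigma}.
$$
In particular, $0<\lambda_-\le\lambda_0\le\Lambda<\infty$. Also, $\lambda_-\le u(1)<1$.

Suppose that $N\to\infty$ while $\sum_iv_i$ stays bounded. The number of coordinates with $Y_i>t$ then has mean $N\Phi(-t)+O(1)$ and variance at most $N/4$. For every fixed $\eta>0$, Chebyshev's inequality shows that
$$
\{i:Y_i>z+\eta\}\subseteq S\subseteq\{i:Y_i>z-\eta\}\quad\text{with probability }1-o(1). \tag{9}
$$
Taking $v=0$ and using dominated convergence, we also get $\iota_N\to m\varphi(z)$.

Depth is unrestricted, so even a small additive error per round could accumulate. We therefore need the following inequalities to hold exactly.

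**Proposition A.4 (Sharp one-round bounds).** *Fix $\lambda,L>0$. For all sufficiently large $N$, every $v\in[0,1]^N$ with $\prod_i(1-\lambda v_i)_+\ge e^{-L}$ satisfies*

*(a) $R_\lambda(v)\ge1$, if $\lambda>\Lambda$;*

*(b) $R_\lambda(v)\le1$, if $\lambda<\lambda_-$.*

*Proof.* Put $g(t)=-\log(1-\lambda t)$. The hypothesis gives $\sum_ig(v_i)\le L$, so $\sum_iv_i\le L/\lambda$ and $\lambda v_i\le1-e^{-L}$. We have $R_\lambda(v)=\mathbb Ee^{-F}$, where
$$
F=\sum_i\big(m\mathbf 1\{i\in S\}-1\big)g(v_i),\qquad |F|\le mL .
$$
Suppose that the claim fails along a sequence with $N\to\infty$. After passing to a subsequence, $\max_iv_i$ converges to some $v^*$.

**Case 1: $v^*>0$.** Define $F_t$ like $F$, with $\mathbf 1\{Y_i>t\}$ in place of $\mathbf 1\{i\in S\}$. On the event (9), both $F$ and $F_z$ lie between $F_{z+\eta}$ and $F_{z-\eta}$. Moreover, $\mathbb E[F_{z-\eta}-F_{z+\eta}]\le2m\varphi(0)L\eta$. As $\eta$ is arbitrary, $F-F_z\to0$ in probability. Boundedness and independence now yield
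$$
R_\lambda(v)=\prod_i\rho(v_i)+o(1),\qquad \rho(t)=\frac{1-s(t)\big(1-(1-\lambda t)^m\big)}{1-\lambda t}.
$$
We have $\rho(0)=1$. For $t>0$, the sign of $\rho(t)-1$ is that of $\psi(\lambda t)-s(t)$, and hence that of $\lambda t-u(t)$.

In case (a), all factors are at least $1$, and one tends to $\rho(v^*)>1$. In case (b), all factors lie in $(0,1]$, and one tends to $\rho(v^*)<1$. Either conclusion contradicts the assumed failure.

**Case 2: $v^*=0$.** Let $\bar v$ be the mean of the $v_i$, and put $y_i=(v_i-\bar v)/\sigma$. Then
$$
\|y\|^2\le\sigma^{-2}\big(\max_iv_i\big)\sum_iv_i\to0 .
$$
We may assume $y\ne0$, since otherwise $R_\lambda(v)=1$.

Put $\epsilon_i=m\mathbf 1\{i\in S_0\}-1$ and $d_i=g(v_i)-g(\bar v)$. A common shift of the scores does not change the kept set, and $\sum_i\epsilon_i=0$. A Gaussian change of measure therefore gives
$$
R_\lambda(v)=e^{-\|y\|^2/2}\,\mathbb Ee^X,\qquad X=\langle y,Z\rangle-\langle d,\epsilon\rangle .
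$$
By the mean value theorem, $\|d-\lambda\sigma y\|=o(\|y\|)$.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Exchangeability and $\sum_i\epsilon_i=0$ imply
$$
\mathbb E[\epsilon\epsilon^\top]=\frac{(m-1)N}{N-1}\,\Pi,\qquad \mathbb E[\epsilon Z^\top]=\frac{\iota_NN}{N-1}\,\Pi .
$$
Since $\Pi y=y$, we obtain $\mathbb EX=0$ and
$$
\mathbb EX^2=\big(1-2m\varphi(z)\lambda\sigma+(m-1)\lambda^2\sigma^2+o(1)\big)\|y\|^2 .
$$

To control the higher moments, apply the random partition from Proposition A.2 to the uniform set $S_0$. Given the partition, the winners are independent and uniform. Block $B$ contributes to $\langle d,\epsilon\rangle$ a centered variable whose range has length at most $2m\max_{i\in B}|d_i|$. Hoeffding's lemma gives
$$
\mathbb Ee^{t\langle d,\epsilon\rangle}\le e^{t^2m^2\|d\|^2/2}\qquad(t\in\mathbb R).
$$
By Cauchy–Schwarz, $\mathbb Ee^{2|X|/\|y\|}$ is thus bounded along the sequence. Consequently, $\mathbb E[|X|^3e^{|X|}]=O(\|y\|^3)$, and Taylor's formula yields
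$$
R_\lambda(v)=1+\Big(\tfrac12(m-1)\lambda\sigma^2(\lambda-\lambda_0)+o(1)\Big)\|y\|^2 .
$$
We have $\lambda>\lambda_0$ in case (a) and $\lambda<\lambda_0$ in case (b). This again contradicts the assumed failure. $\square$

### A.4 Matching Examples

**Proposition A.5 (Extremal questions).** *Fix $v\in(0,1]$, and let $N\to\infty$ with $Np\to\xi\in(0,\infty)$. There are questions with base accuracy $p$ for which*
$$
\Pr(C=0)\to e^{-\xi u(v)/v},\qquad \Pr(C=N)\to1-e^{-\xi u(v)/v}.
$$

*Proof.* Take $N$ large enough that $p\le v$, and let $T=2h$, with $h$ chosen below. The first step is *promising* with probability $p/v$ and *dead* otherwise. At step $h+1$, a promising solution becomes *certain* with probability $v$ and dead otherwise. No other change of type occurs. Certain solutions end with $y_1$, and dead solutions end with a wrong answer drawn from any prescribed distribution. The three types have values $v$, $0$ and $1$, respectively, and the base accuracy is $p$.

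During the first $h$ steps, the number $n_t$ of promising candidates is a Markov chain, which we extend to all $t\ge1$. From any $n>0$, it moves to $\min\{N,mn\}$ with positive probability. It is therefore absorbed at $0$ or $N$ almost surely. The same holds for the chain that counts certain candidates in the second half. Choose $h$ so that both chains are absorbed within $h-1$ transitions with probability at least $1-1/N$, from every starting state.

Let $\ell_N$ be the probability that $n_t$ is eventually absorbed at $0$. By Proposition A.3, $(1-\alpha v)^{n_t}$ is a supermartingale. Hence, for every $t$,
$$
\Pr(n_t=0)\le\ell_N\le\mathbb E(1-\alpha v)^{n_t}. \tag{10}
$$

As $N\to\infty$, the law of $n_1$ tends to $\mathrm{Poisson}(\xi/v)$. By (9), the transition from any fixed $n$ tends to the law of $m\cdot\mathrm{Binomial}(n,s(v))$. For fixed $t$, the law of $n_t$ thus tends to that of the branching process of Section 3.3, started from $\mathrm{Poisson}(\xi/v)$ individuals. This process dies out with probability $e^{-\xi u(v)/v}$, and otherwise tends to infinity. Letting $N\to\infty$ and then $t\to\infty$ in (10) gives $\ell_N\to e^{-\xi u(v)/v}$.

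If $n_h=0$, then $C=0$. If $n_h=N$, then step $h+1$ produces $\mathrm{Binomial}(N,v)$ certain candidates. By the same supermartingale bound with value $1$, they are all eventually lost with probability at most $(1-\alpha v)^N\to0$. Our choice of $h$ now gives both limits. $\square$

*Proof of Theorem 3.3.* We prove the two bounds, show that they are attained, and evaluate the constants.

**Upper bound.** Fix $\lambda>\lambda_+$ and $L>0$. For large $N$, the process $\max\{M_t,e^{-L}\}$ is a submartingale for every question. This follows from (6) and Proposition A.4(a) when $M_t\ge e^{-L}$, and it is trivial otherwise. Since $\lambda>1$,
$$
\Pr(C=0)+e^{-L}\ge\mathbb E\max\{M_T,e^{-L}\}\ge(1-\lambda p)_+^N .
$$
Let $N\to\infty$, then $L\to\infty$, and then $\lambda\downarrow\lambda_+$. We obtain $\limsup\sup_qP_N(q)\le1-e^{-\lambda_+\xi}$.

**Lower bound.** Fix $0<\lambda<\lambda_-$ and $L>0$. Let $\tau$ be the first step with $M_t<e^{-L}$, or $\infty$ if there is none. For large $N$, the equalities in (6) and Proposition A.4(b) make $M_{t\wedge\tau}$ a supermartingale. Since $M_T=1$ on $\{C=0\}$,
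$$
\Pr(C=0,\ \tau=\infty)\le(1-\lambda p)^N .
$$
On $\{\tau\le T\}$, the inequality $-\log(1-\lambda v)\le\lambda v/(1-\lambda)$ gives $\sum_iV_{\tau,i}\ge(1-\lambda)L/\lambda$. On this event, the supermartingale with parameter $\alpha$ yields
$$
\Pr(C=0\mid\mathcal F_\tau)\le\prod_i(1-\alpha V_{\tau,i})\le e^{-\alpha(1-\lambda)L/\lambda}.
$$
Add the two bounds, and let $N\to\infty$, then $L\to\infty$, and then $\lambda\uparrow\lambda_-$. We obtain $\liminf\inf_qP_N(q)\ge1-e^{-\lambda_-\xi}$.

**Attainment.** Proposition A.5, with $u(v)/v$ arbitrarily close to $\lambda_-$, proves (4b). If $\Lambda\ge1$, we instead take $u(v)/v$ arbitrarily close to $\Lambda$. This proves (4a), and also its version for each aggregation method, because every such method is correct when $C=N$. If $\Lambda<1$, a question with $T=1$ has $P_N(q)=1-(1-p)^N\to1-e^{-\xi}$, as required.

**Constants.** The function
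$$
H(u)=mu-\big(1-(1-u)^m\big)\Big(1+\frac{m-1}2u\Big)
$$
has $H(0)=H'(0)=0$ and $H''(u)=\frac12m(m^2-1)u(1-u)^{m-2}\ge0$ on $[0,1]$. Thus $H\ge0$ there, which gives the first inequality in
$$
\frac1m+\frac{m-1}{2m}\,u(v)\le\psi(u(v))=s(v)\le\frac1m+\frac{\varphi(0)\,v}{\sigma}.
$$
Rearranging shows that $\Lambda\le\frac m{m-1}\sqrt{2/\pi}/\sigma$.

For $m=2$, we have $u(v)=2-1/\Phi(v/\sigma)$. This function vanishes at $0$ and is concave on $[0,1]$, because $\Phi$ is positive and concave on $[0,\infty)$. Hence $u(v)/v$ is nonincreasing, so $\Lambda=\lambda_0$ and $\lambda_-=u(1)$. These are the values in (5). $\square$

## Appendix B: Proofs of Section 4

*Proof of Corollary 4.1.* The first claim follows from (2). For the second, put $\xi_0=\log(1/\delta)/\lambda_+$.

For any $\xi>\xi_0$, the limit (4a) shows that the budget $m\lceil\xi/(mp)\rceil$ suffices for some question once $p$ is small. Hence $\limsup pN^\star(p)\le\xi_0$.

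Conversely, let $\xi$ be a limit point of $pN^\star(p)$ as $p\to0$. The first claim shows that $\xi>0$ and $N^\star(p)\to\infty$. Then (4a) gives $1-e^{-\lambda_+\xi}\ge1-\delta$, so $\xi\ge\xi_0$. $\square$

*Proof of Proposition 4.2.* Let a solution consist of $J$ stages of $h$ steps. It starts *live*. At the first step of each stage, a live solution stays live with probability $p^{1/J}$, and otherwise becomes permanently dead. The answer is $y_1$ exactly when the complete solution is live. The base accuracy is then $p$, live prefixes have value at least $p$, and dead prefixes have value $0$.

Consider a stage that starts from a live prefix. Both copies die with probability $(1-p^{1/J})^2\le\log^2(1/p)/J^2$. If exactly one dies, the live copy's average score exceeds the dead copy's by a Gaussian variable with mean at least $p$ and variance $2\sigma^2/h$. The dead copy is then kept with probability at most $e^{-hp^2/(4\sigma^2)}$.

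A union bound over the stages shows that the failure probability is at most
$$
\frac{\log^2(1/p)}{J}+J\,e^{-hp^2/(4\sigma^2)}.
$$
Choosing $J$ and then $h$ sufficiently large makes this at most $\varepsilon$. $\square$
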